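\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tM}{\widetilde{\mathcal{M}}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ekl}{\epsilon_{KL}}
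\newcommand{\sh}{\widehat{s}_{\widehat m}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\JKL}{JKL}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\tkl}{\KL^{\otimes n}}
\newcommand{\jkl}{\JKL_\rho^{\otimes n}}

\title{An elementary proof of the oracle inequality for\\
block-diagonal mixture of polynomial experts models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalized likelihood is used to choose the number of components, the degree
of the means and the covariance blocks of a mixture of Gaussian experts.
Nguyen, Chamroukhi, Nguyen and Forbes supported this choice by a
finite-sample oracle inequality in Jensen--Kullback--Leibler loss, valid over
a data-dependent subcollection of models. Their proof combines bracketing
entropy estimates with a general model selection theorem that rests on
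chaining. We give a self-contained proof from two short lemmas. The first is
an exponential moment bound, which controls both the estimation error and the
randomness of the subcollection. The second shows that rounding the
parameters and slightly enlarging the covariances produces a density that
almost dominates the original one. The leading constant remains arbitrarily
close to one.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords.}} Mixture of experts, model
selection, oracle inequality, penalized maximum likelihood, random model
collection.}

\tableofcontents

\section{Introduction}

A mixture of experts \citep{jacobs1991} describes a conditional density as a
mixture whose weights and components both vary with the input. In the
block-diagonal localized mixture of polynomial experts (BLoMPE) model of
\citet{nguyen2021}, the weights are normalized Gaussian densities, and the
components are Gaussian with polynomial means and block-diagonal covariances.
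There are too many block structures to fit them all. One therefore draws up a
short list from the data, and uses the same data to select from that list by
penalized likelihood.

The main theorem of \citet[Theorem 3.1]{nguyen2021} is an oracle inequality
for this procedure. Its proof has two parts, and the later treatment in
\citet{nguyen2022} follows the same plan. The first part is the model
selection theorem of \citet{devijver2015} for random subcollections. That
theorem builds on \citet[Theorem 7.11]{massart2007}, \citet{cohen2011} and
\citet{meynet2012}, and requires a chaining inequality with brackets, a
localization argument and Bernstein's inequality. The second part bounds the
Hellinger bracketing entropy of the gates and of the experts at every scale,
using \citet{maugis2011}, \citet{montuelle2014} and \citet{devijver2018}.

A more elementary approach to penalized likelihood goes back to
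\citet{barron1991}. It sums exponential moments over a countable set of
densities; see \citet{li1999}, \citet{zhang2006} and \citet{brinda2018}, and
\citet{barron2008} for continuous parameters. \citet[Sections 2.4 and
3.2]{cohen2011} point out that it gives bounds similar to theirs for
discretized models in Bhattacharyya loss. The BLoMPE theorem asks for more: the
estimator ranges over a continuous model, the loss is the
Jensen--Kullback--Leibler divergence with any leading constant above one, and
the oracle itself depends on the data.

Our contribution is to meet these three requirements by the elementary
approach. Since the penalty already contains $\dim(S_m)\ln n$, it pays for a
single grid with mesh of order $1/n$, and chaining is unnecessary. Moreover,
the smoothed densities that define the loss and the densities that represent
the oracle are all bounded below by a multiple of the true density. One
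deviation lemma therefore handles both. We use no model selection theorem,
concentration theorem or entropy estimate from the literature. Our general
theorem does not replace the chaining results in problems where the factor
$\ln n$ must be avoided.

The two lemmas have clear antecedents. Lemma~\ref{lem:dev} is an exponential
form of the comparison between variance and Kullback--Leibler divergence used
by \citet{meynet2012} and \citet{devijver2015}, followed by the summation
argument of \citet{li1999}; see \citet{grunwald2020} for related comparisons.
Lemma~\ref{lem:net} uses the covariance inflation of \citet{genovese2000} and
\citet{maugis2011}, but needs only upper bounds. One-sided covers appear in
\citet{zhang2006}; see also the ratio covers of \citet{compton2026}.

Section~\ref{sec:frame} fixes the framework, and Section~\ref{sec:main} states
the oracle inequality. Section~\ref{sec:proof} deduces it from the two lemmas,
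which are proved in Appendix~\ref{app:lem}. Appendix~\ref{app:tol} is not used
in that proof. It examines how the constant in the penalty depends on the
error tolerances when these are large.

\section{Notation and framework}\label{sec:frame}

We observe independent pairs $(X_i,Y_i)\in\R^D\times\cY$,
$i\in[n]=\{1,\dots,n\}$, where $\cY\subset\R^L$ is bounded. The $Y_i$ may have
different laws and may be deterministic. Given $Y_i=y$, the vector $X_i$ has
an unknown Lebesgue density $s_0(\cdot|y)$. We write
$\Phi_D(\cdot;\mu,\Sigma)$ for the Gaussian density on $\R^D$, $\|\cdot\|$ for
the Euclidean norm, and $\preceq$ for the usual order on symmetric matrices.

\subsection{BLoMPE models}

A BLoMPE density with $K$ components and degree $d$ has the form
\begin{equation}\label{eq:model}
s_\psi(x|y)=\sum_{k=1}^K g_k(y)\,\Phi_D(x;\upsilon_k(y),\Sigma_k),
\qquad \psi=(\pi_k,c_k,\Gamma_k,\alpha_k,\Sigma_k)_{k\in[K]}.
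\end{equation}
All the bounds imposed below are fixed positive constants.

\subsubsection{Gaussian gating functions}
The gates are
\[
g_k(y)=\frac{\pi_k\Phi_L(y;c_k,\Gamma_k)}
{\sum_{j=1}^K\pi_j\Phi_L(y;c_j,\Gamma_j)},
\]
where $\sum_k\pi_k=1$ and
\begin{equation}\label{eq:gates}
a_\pi\le\pi_k\le1,\qquad \|c_k\|_\infty\le A_c,\qquad
a_\Gamma I\preceq\Gamma_k\preceq A_\Gamma I.
\end{equation}

\subsubsection{Gaussian experts}
The means and covariances satisfy
\begin{equation}\label{eq:experts}
\upsilon_k(y)=\sum_{j=1}^{N_d}\alpha_{kj}\varphi_j(y),\qquad
\alpha_{kj}\in[-T,T]^D,\qquad
\lambda_-I\preceq\Sigma_k\preceq\lambda_+I,
\end{equation}
where the $\varphi_j$ are given functions with $|\varphi_j|\le A_\varphi$ on
$\cY$. For a general bounded dictionary, $N_d=d$. For polynomials on
$\cY=[0,1]^L$, the $\varphi_j$ are the $N_d=\binom{d+L}{L}$ monomials of
degree at most $d$, and $A_\varphi=1$. Each $\Sigma_k$ is block-diagonal for a
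partition $B_k$ of $[D]$: its entries linking different blocks are zero.

\subsection{Collection of BLoMPE models}

Let $\cM$ be the set of triples $m=(K,d,B)$ with $K\in[K_{\max}]$,
$d\in[d_{\max}]$ and $B=(B_k)_{k\in[K]}$. The model $S_m$ consists of the
densities \eqref{eq:model} that satisfy the above constraints. Its parameter
has
\[
p_m=K\Big(1+L+\frac{L(L+1)}2+DN_d\Big)
+\sum_{k=1}^K\sum_{F\in B_k}\frac{|F|(|F|+1)}2
\]
coordinates, and $\dim(S_m)=p_m-1$. We only use
\begin{equation}\label{eq:dim}
p_m\le2\dim(S_m),\qquad DN_d\le\dim(S_m).
\end{equation}
These bounds also hold if the $KD$ diagonal covariance entries are left out of
$\dim(S_m)$, as they are in the appendix of \citet{nguyen2021}.

\subsection{Penalized maximum likelihood estimator and losses}

Fix $\rho\in(0,1)$. For a conditional density $t$, put
$t_\rho=(1-\rho)s_0+\rho t$ and
\[
\sL(t)=\sum_{i=1}^n\ln\frac{s_0(X_i|Y_i)}{t(X_i|Y_i)},\qquad
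\sK(t)=\E\,\sL(t),\qquad \sJ(t)=\frac1\rho\,\sK(t_\rho).
\]
The tensorized Kullback--Leibler and Jensen--Kullback--Leibler divergences are
\[
\tkl(s_0,t)=\sK(t)/n,\qquad \jkl(s_0,t)=\sJ(t)/n.
\]
They are deterministic, non-negative functions of $t$, which we also evaluate
at estimators.

Let $\tM$ be a nonempty random subset of $\cM$, depending on the data in any
way. Up to a term free of $t$, $\sL(t)$ is the negative log-likelihood. Given
tolerances $\eta,\eta'\ge0$, we consider any measurable choices
$\widehat s_m\in S_m$ and $\widehat m\in\tM$ such that, for all $m\in\tM$,
\begin{equation}\label{eq:est}
\sL(\widehat s_m)\le\inf_{t\in S_m}\sL(t)+\eta,\qquad
\sL(\sh)+\pen(\widehat m)\le\sL(\widehat s_m)+\pen(m)+\eta'.
\end{equation}

\section{Main result on oracle inequality}\label{sec:main}

\begin{theorem}[Oracle inequality; \citealp{nguyen2021}]\label{thm:main}
Suppose that, for some $\tau>0$ and $\ekl>0$, every model $S_m$ contains a
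density $\bar s_m$ with
\begin{equation}\label{eq:hyp}
\tkl(s_0,\bar s_m)\le\inf_{t\in S_m}\tkl(s_0,t)+\frac{\ekl}{n},
\qquad \bar s_m\ge e^{-\tau}s_0.
\end{equation}
Then there is a constant $C$ with the following property. For all
$\rho\in(0,1)$ and $C_1>1$ there are $\kappa_0$ and $C_2$, depending only on
$\rho$ and $C_1$, such that if $\xi_m\ge0$, $\Xi=\sum_{m\in\cM}e^{-\xi_m}$,
$\kappa>\kappa_0$ and
\begin{equation}\label{eq:pen}
\pen(m)\ge\kappa\big[(C+\ln n)\dim(S_m)+(1\vee\tau)\xi_m\big]
\qquad\text{for all }m\in\cM,
\end{equation}
then
\begin{equation}\label{eq:oracle}
\begin{split}
\E\big[\jkl(s_0,\sh)\big]\le{}&
C_1\E\Big[\inf_{m\in\tM}\Big(\inf_{t\in S_m}\tkl(s_0,t)
+2\frac{\pen(m)}n\Big)\Big]\\
&+C_2(1\vee\tau)\frac{\Xi^2}n+\frac{\eta+\eta'}n.
\end{split}
\end{equation}
\end{theorem}

\begin{remark}
With $\eps=(C_1-1)/(C_1+1)$, the proof gives
\[
\kappa_0=\frac8{\rho(1-\rho)\eps^2},\qquad
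C_2=\frac{4C_1}{\rho(1-\rho)\eps},\qquad
C=C_0\vee(\ekl+\eta+\eta').
\]
Here $C_0$ depends only on $D$, $L$, $\cY$, $A_\varphi$ and the bounds in
\eqref{eq:gates}--\eqref{eq:experts}. It grows logarithmically in $D$, and
does not depend on $n$, $s_0$, $\tau$, $K_{\max}$ or $d_{\max}$. The term
$\Xi^2$ can be replaced by $(\ln\Xi)_+$.
\end{remark}

\begin{remark}
One can take $C=C_0$ whenever $\ekl+\eta+\eta'$ is at most the smallest
penalty. The statement in \citet{nguyen2021} does not restrict what $C$ may
depend on, but the value computed there involves only the model collection.
For unrestricted tolerances, no such value can work
(Proposition~\ref{prop:ex}). The dependence on $\eta$ and $\eta'$ can,
however, be removed (Proposition~\ref{prop:eta}).
\end{remark}

\section{Proof of the oracle inequality}\label{sec:proof}

\paragraph{Sketch of the proof.}
The definition of the estimator compares $\sL(\sh)$ with $\sL(\bar s_m)$. We
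round $\sh$ to a finite set and use Lemma~\ref{lem:dev} to bound $\sJ(\sh)$ in
terms of $\sL(\sh)$. The same lemma, with the opposite sign, bounds
$\sL(\bar s_m)$ in terms of $\sK(\bar s_m)$. Both bounds hold for all
$m\in\cM$ at once, so the way in which $\tM$ was chosen plays no role.

\subsection{Model selection among a random subcollection}

\begin{lemma}\label{lem:dev}
Let $b\ge1$, and let $(q_j)$ be a countable family of conditional densities
with $q_j\ge e^{-b}s_0$. Let $(w_j)$ be real numbers with
$\sum_je^{-w_j}\le\Xi<\infty$. For $\eps\in(0,1)$ and $\sigma\in\{-1,1\}$,
\[
\E\sup_j\Big\{\sigma\big(\sL(q_j)-\sK(q_j)\big)-\eps\,\sK(q_j)
-\frac{2b}\eps w_j\Big\}\le\frac{2b}\eps\ln\Xi.
\]
\end{lemma}

The proof is in Appendix~\ref{app:dev}. In this subsection, $(S_m)_{m\in\cM}$
may be any countable collection of sets of conditional densities with the
following property.

\begin{assumption}[N]\label{ass:N}
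For every $m$ there are a number $\cD_m$ and a finite set $\cN_m$ of
conditional densities, with $\ln|\cN_m|\le\cD_m$, such that each $t\in S_m$
satisfies $t\le e^{\cD_m/n}t'$ for some $t'\in\cN_m$.
\end{assumption}

\begin{theorem}\label{thm:gen}
Suppose that Assumption~\ref{ass:N} holds, that $\bar s_m\in S_m$ satisfy
$\bar s_m\ge e^{-\tau}s_0$, and that $\xi_m\ge0$ satisfy
$\Xi=\sum_me^{-\xi_m}<\infty$. For $C_1>1$, set
\[
\eps=\frac{C_1-1}{C_1+1},\qquad b=\frac1{1-\rho},\qquad
\beta=\frac{2b}{\rho\eps}.
\]
If $\pen(m)\ge(2\beta/\eps)\big(\cD_m+(1\vee\tau)\xi_m\big)$ for all $m$, then
\[
\E\,\sJ(\sh)\le C_1\Big\{\E\inf_{m\in\tM}\big(\sK(\bar s_m)+\pen(m)\big)
+\eta+\eta'+2\beta(1\vee\tau)(\ln\Xi)_+\Big\}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: Rounding.} Let $t\in S_m$, and take $t'$ from
Assumption~\ref{ass:N}. Then
\begin{equation}\label{eq:round}
\sL(t')\le\sL(t)+\cD_m,\qquad \sJ(t)\le\sJ(t')+b\,\cD_m.
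\end{equation}
The first bound is immediate. For the second, both densities have mass one, so
for each $y$,
\[
\int(t'-t)_+\,dx=\int(t-t')_+\,dx\le1-e^{-\cD_m/n}\le\cD_m/n.
\]
Also, $\ln u\le u-1$ and $t_\rho\ge s_0/b$ give
$\rho^{-1}\ln(t'_\rho/t_\rho)\le b\,(t'-t)_+/s_0$ where $s_0>0$. Evaluate this
at $(X_i,Y_i)$, take expectations and sum over $i$.

\emph{Step 2: Two applications of Lemma~\ref{lem:dev}.} First use $\sigma=-1$
and the densities $t'_\rho\ge(1-\rho)s_0\ge e^{-b}s_0$, indexed by the pairs
$(m,t')$ with $t'\in\cN_m$. Give them the weights $\cD_m+\xi_m$, which is
allowed because $\sum_m|\cN_m|e^{-\cD_m-\xi_m}\le\Xi$. After division by
$\rho$, we obtain a random variable $U$ with $\E U\le\beta\ln\Xi$ such that,
for all these pairs,
\[
(1-\eps)\sJ(t')\le\rho^{-1}\sL(t'_\rho)+\beta(\cD_m+\xi_m)+U.
\]
Concavity of the logarithm gives $\rho^{-1}\sL(t'_\rho)\le\sL(t')$. Using
\eqref{eq:round} and $1+b\le\beta$, we get
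\begin{equation}\label{eq:lower}
(1-\eps)\sJ(t)\le\sL(t)+\pen(m)+U
\qquad\text{for all }m\in\cM,\ t\in S_m.
\end{equation}

Next use $\sigma=1$, the densities $\bar s_m$ and the weights $\xi_m$, with
$1\vee\tau$ in place of $b$. Since $2(1\vee\tau)\xi_m/\eps\le\eps\pen(m)$, we
obtain a random variable $V$ with $\E V\le\beta(1\vee\tau)(\ln\Xi)_+$ such that
\begin{equation}\label{eq:upper}
\sL(\bar s_m)\le(1+\eps)\sK(\bar s_m)+\eps\pen(m)+V
\qquad\text{for all }m\in\cM.
\end{equation}

\emph{Step 3: Comparison.} For every $m\in\tM$, applying \eqref{eq:lower},
\eqref{eq:est} and \eqref{eq:upper} in turn gives
\begin{align*}
(1-\eps)\sJ(\sh)
&\le\sL(\sh)+\pen(\widehat m)+U\\
&\le\sL(\bar s_m)+\pen(m)+\eta+\eta'+U\\
&\le(1+\eps)\big(\sK(\bar s_m)+\pen(m)\big)+\eta+\eta'+U+V.
\end{align*}
Take the infimum over $m\in\tM$, then expectations, and use
$(1+\eps)/(1-\eps)=C_1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

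The following lemma, proved in Appendix~\ref{app:net}, is all that we need to
know about BLoMPE models.

\begin{lemma}\label{lem:net}
The BLoMPE collection satisfies Assumption~\ref{ass:N} with
$\cD_m=2(C_0+\ln n)\dim(S_m)$, where $C_0\ge1$ depends only on $D$, $L$,
$\cY$, $A_\varphi$ and the bounds in \eqref{eq:gates}--\eqref{eq:experts}.
\end{lemma}

Take $C=C_0\vee(\ekl+\eta+\eta')$, $\kappa_0=4\beta/\eps$ and
$C_2=2\beta C_1$. By \eqref{eq:pen} and Lemma~\ref{lem:net},
Theorem~\ref{thm:gen} applies. Since $\pen(m)\ge C\ge\ekl+\eta+\eta'$,
hypothesis \eqref{eq:hyp} gives
\[
\sK(\bar s_m)+\pen(m)+\eta+\eta'\le\inf_{t\in S_m}\sK(t)+2\pen(m).
\]
Finally, $(\ln\Xi)_+\le\Xi^2$, and division by $n$ yields \eqref{eq:oracle}.
\qed

\appendix

\section{Lemma proofs}\label{app:lem}

\subsection{Proof of Lemma \ref{lem:dev}}\label{app:dev}

We first show that
\begin{equation}\label{eq:scalar}
e^{\mu z}-1-\mu z\le2b\mu^2(e^{-z}-1+z)
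\qquad\text{for }z\le b,\ |\mu|\le1/b.
\end{equation}
Write $e^z-1-z=z^2\phi(z)$, where $\phi(z)=\int_0^1(1-v)e^{vz}dv$ is positive
and increasing. We need $\phi(\mu z)\le2b\,\phi(-z)$. If $z\le0$, this follows
from $\mu z\le-z$. If $0\le z\le b$, then $\phi(\mu z)\le\phi(1)=e-2<2/e$,
while
\[
b\,\phi(-z)\ge b\,\phi(-b)=\int_0^1(1-e^{-bv})\,dv
\ge\int_0^1(1-e^{-v})\,dv=1/e.
\]

Now fix $j$, and put $\mu=\sigma\eps/(2b)$ and $z_i=\ln(s_0/q_j)(X_i|Y_i)$. We
have $z_i\le b$ and $\E e^{-z_i}\le1$. Thus $z_i$ is integrable, and
\eqref{eq:scalar} gives
\[
\E e^{\mu z_i}\le1+(\mu+2b\mu^2)\E z_i
\le\exp\big(|\mu|(\sigma+\eps)\E z_i\big).
\]
Let $W_j$ be the expression in braces in the lemma. By independence,
$\E e^{|\mu|W_j}\le e^{-w_j}$. Jensen's inequality then gives
\[
|\mu|\,\E\sup_jW_j\le\ln\sum_j\E e^{|\mu|W_j}\le\ln\Xi.
\]
This is the claim. \qed

\subsection{Proof of Lemma \ref{lem:net}}\label{app:net}

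The function $\ln(\pi\Phi_L(y;c,\Gamma))$ is smooth, $\cY$ is bounded, and
\eqref{eq:gates} defines a compact convex set of triples $(\pi,c,\Gamma)$. On
that set the function is therefore $\Lambda$-Lipschitz for the coordinatewise
maximum norm, with one constant $\Lambda$ for all $y\in\cY$. Put
\[
R=\max\{1,A_c,A_\Gamma,T,\lambda_+\},\qquad
a=1+\Lambda+D/\lambda_-+A_\varphi^2,\qquad C_0=\ln(3Ra),
\]
and let $\delta=1/(an)$ and $h=DN_d\delta$.

Cover $[-R,R]^{p_m}$ by at most $(3Ran)^{p_m}$ cubes of side $\delta$. In each
cube that contains a parameter of $S_m$, choose one such parameter $\psi'$, and
replace each of its expert covariances $\Sigma'_k$ by $\Sigma'_k+2hI$. Let
$\cN_m$ be the set of the resulting densities. By \eqref{eq:dim},
$\ln|\cN_m|\le\cD_m$.

Let $t=s_\psi\in S_m$, and let $\psi'$ and $t'$ come from a cube containing
$\psi$. The numerator and the denominator of each gate change by a factor of at
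most $e^{\Lambda\delta}$, so $g_k\le e^{2\Lambda\delta}g'_k$.

For the experts, $\Sigma'_k-\Sigma_k$ has operator norm at most
$D\delta\le h$. Hence $\Sigma'_k+2hI=\Sigma_k+\Delta$ with
$hI\preceq\Delta\preceq3hI$. Put $u=x-\upsilon_k(y)$ and
$v=\upsilon_k(y)-\upsilon'_k(y)$, so that $\|v\|^2\le D(N_dA_\varphi\delta)^2$.
The identity $w^\top M^{-1}w=\sup_z(2z^\top w-z^\top Mz)$ for positive definite
$M$ implies
\[
(u+v)^\top(\Sigma_k+\Delta)^{-1}(u+v)
\le u^\top\Sigma_k^{-1}u+v^\top\Delta^{-1}v.
\]
Consequently, as in \citet[Proposition C.1]{maugis2011},
\[
\ln\frac{\Phi_D(x;\upsilon_k(y),\Sigma_k)}
{\Phi_D(x;\upsilon'_k(y),\Sigma_k+\Delta)}
\le\frac12\ln\det(I+\Sigma_k^{-1}\Delta)+\frac{\|v\|^2}{2h}
\le\frac{3Dh}{2\lambda_-}+\frac{N_dA_\varphi^2\delta}2.
\]
The last expression plus $2\Lambda\delta$ is at most
$2a\delta DN_d=2DN_d/n\le\cD_m/n$. Multiplying the bounds for the gate and the
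expert, and summing over $k$, gives $t\le e^{\cD_m/n}t'$. \qed

\section{Complements on large tolerances}\label{app:tol}

The proof of Theorem~\ref{thm:main} is complete. The results below matter only
when $\ekl+\eta+\eta'$ exceeds the smallest penalty.

\subsection{Uniformity in the optimization errors}

\begin{proposition}\label{prop:eta}
After enlarging $\kappa_0$ and $C_2$, still as functions of $\rho$ and $C_1$
alone, Theorem~\ref{thm:main} holds with $C=C_0'\vee\ekl$. Here $C_0'$ depends
only on the collection $(S_m)_{m\in\cM}$, including $K_{\max}$ and $d_{\max}$.
\end{proposition}

\begin{proof}
We remove the factor $1-\eps$ from \eqref{eq:lower} by using the strict
concavity of the logarithm. Write $Pf=\sum_i\E f(X_i,Y_i)$ and
$\nu(f)=\sum_if(X_i,Y_i)-Pf$. Since $e^z\le1+z+z^2e^{z_+}$, the argument ending
Appendix~\ref{app:dev} gives
\begin{equation}\label{eq:max}
\E\max_j\Big\{\nu(f_j)-\lambda P\big(f_j^2e^{\lambda(f_j)_+}\big)
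-\frac{w_j}\lambda\Big\}\le\frac1\lambda\ln\sum_je^{-w_j}
\end{equation}
for $\lambda>0$ and any finite family for which these moments are finite. Let
$\bar s$ be a density $\bar s_m$ with the smallest value of $\sK$, and let
$\cN=\bigcup_m\cN_m$.

\emph{Step 1: Constants depending only on the collection.} For all $n$ and $y$,
the densities $t(\cdot|y)$ with $t\in\cN\cup\bigcup_mS_m$ lie in one family
$\cG$ of Gaussian mixtures with at most $K_{\max}$ components. Its parameters
range over compact convex sets on which the weights are positive and the
covariances are positive definite. The logarithm of each weighted component,
and hence that of their sum, is Lipschitz in these parameters with constant
$O(1+\|x\|^2)$. Thus $\cG$ is compact for the metric
\[
\varrho(g,g')=\sup_x\frac{|\ln g(x)-\ln g'(x)|}{1+\|x\|^2}.
\]
By gridding $\psi$ and by the Gaussian tails, there is $A\ge1$ such that, for
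$n\ge2$:
\begin{itemize}
\item for $0<v\le1$, the set $\cN$ splits into at most $(A/v)^A$ classes, each
of $\varrho$-diameter at most $v$ at every $y$;
\item each $g\in\cG$ has mass at most $1/n$ outside
$G=\{x:1+\|x\|^2\le A\ln n\}$.
\end{itemize}
Fix $\delta\in(0,1)$ with $A\delta\ln(eA^2/\delta)\le1$. By compactness and
Scheff\'e's lemma, there is $\theta>0$ such that $\varrho(g,g')\ge\delta/(2A)$
implies $\|g-g'\|_1\ge\theta$ on $\cG$. Choose $n_0$ with
$n_0^{\delta/2}\ge6\vee(6/\theta^2)$, and put $C_0'=C_0\vee n_0$.

Let $a_\rho=1-\rho^{-1}\ln(1-\rho)\ge2$. If $n<n_0$ and $\kappa_0\ge a_\rho$,
then $\sJ(\sh)\le a_\rho n\le\pen(m)$ for all $m$, and \eqref{eq:oracle} holds.
Assume from now on that $n\ge n_0$.

\emph{Step 2: Strict concavity.} Let $H(z)=\min\{z^2,1\vee z\}$. For some
$c_1=c_1(\rho)\in(0,1]$,
\[
\rho^{-1}\ln(1-\rho+\rho e^z)-\max\{z,-a_\rho\}\ge c_1H(z)\qquad(z\in\R).
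\]
Indeed, the left side divided by $H$ is continuous and positive away from $0$,
with limits $1$, $(1-\rho)/2$ and $1/\rho-1$ at $-\infty$, $0$ and $+\infty$.
For $t\in\cN$, put $\ell_t=\ln(t/s_0)$ and
\[
f_t=\I_G\int_2^{\delta\ln n}\I\{\ell_t>z\}\,dz,\qquad
r_t=\max\{\ell_t,-a_\rho\}-f_t.
\]
Then
\begin{equation}\label{eq:split}
\sJ(t)-\sL(t)\le\nu(f_t)+\nu(r_t)-c_1PH(\ell_t).
\end{equation}

\emph{Step 3: The term $f_t$.} Let $\gamma=c_1/12$. For $2\le z\le\delta\ln n$,
split $\cN$ as in Step~1 with $v=\gamma z/(A\ln n)$. Within a class, $\ell_t$
varies by at most $\gamma z$ at each point with $x\in G$. Apply \eqref{eq:max},
with $\lambda=\gamma$ and $w_j=0$, to the maxima of $\I_G\I\{\ell_t>z\}$ over
the classes. As $e^\gamma\le2$,
\[
\E\max_{t\in\cN}\Big\{\sum_i\big(\I_G\I\{\ell_t>z\}\big)(X_i,Y_i)
-(1+2\gamma)P\big(\I_G\I\{\ell_t>(1-\gamma)z\}\big)\Big\}
\le\frac A\gamma\ln\frac{A^2\ln n}{\gamma z}.
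\]
The integral of the right side over $z$ is at most
$\gamma^{-1}A\delta\ln\big(eA^2/(\gamma\delta)\big)\ln n\le\gamma^{-2}\ln n$.
The integral of $\I_G\I\{\ell_t>(1-\gamma)z\}$ is at most
$f_t+2\gamma H(\ell_t)$, and $f_t\le H(\ell_t)$. Since $6\gamma=c_1/2$, we
obtain
\begin{equation}\label{eq:f}
\E\max_{t\in\cN}\Big\{\nu(f_t)-\frac{c_1}2PH(\ell_t)\Big\}\le\gamma^{-2}\ln n.
\end{equation}

\emph{Step 4: The term $r_t$.} We claim that, for some $c_2=c_2(\rho)$,
\begin{equation}\label{eq:r}
P\big(r_t^2e^{(r_t)_+/4}\big)\le c_2\big(PH(\ell_t)+\sK(\bar s)+1\big).
\end{equation}
Where $r_t\le2$, the integrand is at most $e^{1/2}a_\rho^2H(\ell_t)$. Where
$r_t>2$, it is at most $9\sqrt{t/s_0}\le9t/s_0$, and either $x\notin G$ or
$t>n^\delta s_0$. The points with $r_t>2$ and $x\notin G$ contribute at most
$9$. Fix $y$, and put
\[
E=G\cap\{t>n^\delta s_0\},\qquad H_y=\int s_0H(\ell_t)\,dx,\qquad
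K_y=\int\Big(s_0\ln\frac{s_0}{\bar s}-s_0+\bar s\Big)dx.
\]
It remains to show that $\int_E\sqrt{ts_0}\,dx\le H_y+2K_y$. Note that
$\sqrt{ts_0}\le n^{-\delta/2}t$ on $E$.

Suppose first that $\varrho(t(\cdot|y),\bar s(\cdot|y))<\delta/(2A)$. On $E$ we
then have $\bar s\ge n^{-\delta/2}t\ge6s_0$. The non-negative integrand of
$K_y$ is therefore at least $\bar s/2\ge\sqrt{ts_0}/2$ on $E$, as required.
Otherwise, $(1-e^z)_+\le\sqrt{H(z)}$ and Pinsker's inequality give
\[
\theta\le\|t-s_0\|_1+\|s_0-\bar s\|_1\le2\sqrt{H_y}+\sqrt{2K_y}.
\]
Then $\int_E\sqrt{ts_0}\,dx\le n^{-\delta/2}\le\theta^2/6\le H_y+K_y$. This
proves \eqref{eq:r}.

\emph{Step 5: Conclusion.} Apply \eqref{eq:max} to the $r_t$, $t\in\cN_m$, with
weights $\cD_m+\xi_m$ and $\lambda=\min\{1/4,\,c_1/(2c_2),\,\eps/c_2\}$.
Combine the result with \eqref{eq:split}--\eqref{eq:r} and \eqref{eq:round}.
As $\cD_m\ge1+\ln n$, we get, for all $m$ and $t\in S_m$,
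\[
\sJ(t)\le\sL(t)+\eps\,\sK(\bar s)
+(2+b+\lambda^{-1}+\gamma^{-2})(\cD_m+\xi_m)+U',
\qquad \E U'\le\lambda^{-1}\ln\Xi.
\]
For $\kappa_0$ large enough, the third term is at most $\pen(m)$. By
\eqref{eq:est} and \eqref{eq:upper}, for all $m\in\tM$,
\[
\sJ(\sh)\le(1+2\eps)\big(\sK(\bar s_m)+\pen(m)\big)+\eta+\eta'+U'+V.
\]
Since $1+2\eps\le C_1$ and $\ekl\le\pen(m)$, \eqref{eq:oracle} follows.
\end{proof}

\subsection{The constant cannot depend on the collection alone}

\begin{proposition}\label{prop:ex}
Theorem~\ref{thm:main} becomes false if $C$ must depend only on the collection
$(S_m)_{m\in\cM}$ while the tolerances are unrestricted.
\end{proposition}

\begin{proof}
Take $D=2$, $\cY=[0,1]$, $K_{\max}=d_{\max}=1$, $\varphi_1(y)=y(1-y)$,
$\lambda_-=1/10$ and $\lambda_+\ge800$. Let $Y_1=1$ and $Y_2=\dots=Y_n=0$. On
this design the two models consist of centered Gaussians, with diagonal
covariance for $m_0$ and full covariance for $m_1$. Put
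\[
V_z=\begin{pmatrix}5+2z&2\\2&1\end{pmatrix},\qquad
W_0=\diag(5,1),\qquad W_1=V_1.
\]
For $y<1$, let $s_0(\cdot|y)=\Phi_2(\cdot;0,V_0)$. Let $s_0(\cdot|1)$ be
uniform on the two unit squares centered at $(z\sqrt{2n},0)$, $z\in\{0,1\}$.
Let $\zeta$ be the index of the square containing $X_1$, and take
$\tM=\{m_\zeta\}$. Hypothesis \eqref{eq:hyp} holds with
$\bar s_m=\Phi_2(\cdot;0,\lambda_+I)$, $\tau=n/\lambda_++O(\sqrt n)$ and
$\ekl=n\tau$.

As $n\to\infty$, the matrix $n^{-1}\sum_iX_iX_i^\top$ equals $V_\zeta+o_P(1)$,
and its mean tends to $V_{1/2}$. Since $\det V_0=1$, uniformly over admissible
$t=\Phi_2(\cdot;0,\Sigma)$ we have $\sL(t)/n=F_\zeta(\Sigma)+o_P(1)$ and
$\sK(t)/n\to F_{1/2}(\Sigma)$, where
\[
F_z(\Sigma)=\tfrac12\ln\det\Sigma+\tfrac12\tr(\Sigma^{-1}V_z)-1.
\]
Choosing $\Sigma=\diag(6,1)$ in $m_0$ and $\Sigma=V_{1/2}$ in $m_1$ shows that
\[
\E\inf_{t\in S_{m_\zeta}}\tkl(s_0,t)\le\tfrac14\ln12+o(1).
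\]
In model $m_z$, the function $F_z$ is minimal at $W_z$, and
$F_z(100W_z)-F_z(W_z)=\ln100-0.99$. Set $\eta=n(\ln100-0.98)$, $\eta'=0$ and
$t_z=\Phi_2(\cdot;0,100W_z)$. With probability tending to one, $\sh=t_\zeta$
satisfies \eqref{eq:est}. Use it on that event, and an exact minimizer
otherwise.

The Kullback--Leibler divergence from $\Phi_2(\cdot;0,V_0)$ to $t_z$ is
$F_0(100W_z)$, which is strictly larger than $\frac12\ln\det W_z+\ln100-1$. By
Fatou's lemma, the same lower bound holds for the Jensen--Kullback--Leibler
divergence, for $z=0,1$, once $\rho$ is close enough to $1$. Fix such a $\rho$;
it does not depend on $\lambda_+$. Then
\[
\liminf_n\E\big[\jkl(s_0,\sh)\big]\ge\tfrac14\ln15+\ln100-1.
\]
Take $C_1=1.01$, $\kappa=\kappa_0+1$, $\xi_m=1$ and equality in
\eqref{eq:pen}. If $C$ depended only on the collection, letting $n\to\infty$ in
\eqref{eq:oracle} would give
\[
\tfrac14\ln15-\tfrac{1.01}4\ln12-0.02\le\frac{2.02\,\kappa+C_2}{\lambda_+}.
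\]
The left side exceeds $0.02$, and $\kappa$ and $C_2$ do not depend on
$\lambda_+$. This is a contradiction for large $\lambda_+$.
\end{proof}

\end{document}
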